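# Monotone Functions Have Monotone Approximations of Sublinear Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bshouty and Tamon [1996] approximated every monotone Boolean function by a circuit of sublinear depth, but their circuit uses negations. This paper shows that sublinear depth can be attained without them. The main result is that, under *any* product distribution, *any* monotone function of $n$ variables is approximated within error $\epsilon$ by a *monotone* circuit of fan-in two and depth $O((n/\epsilon)^{2/3}\log^3 n)$. Two consequences follow:

—For constant error, monotone formulas of size $2^{\tilde O(n^{2/3})}$ approximate all monotone functions. The best earlier bound that we know of is $2^{n-\Omega(\sqrt n)}$.

—Under the uniform distribution and for $\epsilon\ge 1/\sqrt n$, monotone functions are PAC learnable in time $2^{\tilde O((n/\epsilon)^{2/3})}$ with monotone formulas as hypotheses.

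The depth is sublinear whenever $\epsilon\ge(\log^5 n)/\sqrt n$, and this range of errors is optimal up to the logarithmic factor. We do not reach the exponent $1/2$ that is available with negations. We show, however, that proving a lower bound with exponent above $1/2$, for constant error under the uniform distribution, would separate P from nonuniform NC¹.

The proof smooths the function by a nonlinear iteration that preserves monotonicity. The iterates can be recovered, to exponential accuracy, from Fourier coefficients of low degree.

**Key Words and Phrases:** Approximation, circuit depth, Fourier transform, monotone circuits, monotone formulas, proper learning

## 1. Introduction

Computing a monotone Boolean function exactly can require depth $n-o(n)$, whether or not negations are allowed. Bshouty and Tamon [1996] discovered that approximation is far cheaper. They proved that the Fourier spectrum of a monotone function is concentrated on degrees $O(\sqrt n/\epsilon)$ under every product distribution. From this they obtained a subexponential learning algorithm, and approximating circuits of depth $\tilde O(\sqrt n/\epsilon)$.

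Those circuits take the sign of a sum of parities. They rely on cancellation, and the functions they compute need not be monotone. Cancellation can be indispensable: perfect matching has circuits of polylogarithmic depth, while its monotone depth is linear in the number of vertices [Raz and Wigderson 1992]. This leaves open whether the savings found by Bshouty and Tamon come from approximation alone, or from approximation together with negation.

Two earlier lines of work bear on the question, both for the uniform distribution. Blais, Håstad, Servedio, and Tan [2014] approximate every monotone function, with constant error, by a monotone DNF of size $2^{n-\Omega(\sqrt n)}$. This gives monotone depth $n-\Omega(\sqrt n)$, and we know of no better published bound. Lange, Rubinfeld, and Vasilyan [2022] correct the hypothesis of Bshouty and Tamon so that it computes a monotone function, keeping the circuit size at $n^{O(\sqrt n/\epsilon)}$; see also Lange and Vasilyan [2023]. The corrected circuits still contain negations, and no sublinear bound on their depth is given.

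Our main result is that negations are not needed for sublinear depth. Let $D$ be a product distribution with $\Pr[x_i=1]=\mu_i$, and put

$$V=\max\Big\{1,\ \sum_{i=1}^n\mu_i(1-\mu_i)\Big\}\le n .$$

—For every $\epsilon\in(0,1)$, every monotone function is approximated under $D$ within error $\epsilon$ by a monotone circuit of depth $O((V/\epsilon)^{2/3}\log^3 n)$ (Theorem 6.1).

—When $D$ is uniform and $\epsilon\ge1/\sqrt n$, such a circuit can be learned from random examples in time exponential in this depth bound (Theorem 7.1).

Under the uniform distribution, depth $\Omega(\min\{n,\sqrt n/\epsilon\})$ is necessary for all sufficiently small $\epsilon$, even with negations. So the error at which sublinear depth becomes possible is $n^{-1/2}$, up to logarithmic factors, for monotone and general circuits alike. For constant error we leave a gap between the exponents $1/2$ and $2/3$. Theorem 6.1.2 shows that the lower exponent cannot be raised without separating P from nonuniform NC¹.

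The difficulty is that rare errors matter. Even within the $\tilde O(\sqrt n)$ middle levels of the cube, one false positive can force $2^{\tilde O(\sqrt n)}$ points above it to be accepted. We therefore need a shallow circuit that is *exponentially* close to a monotone function. That function cannot in general be the target $f$, so we first move $f$ slightly.

The obvious way to do this is to apply a noise operator $T$ and truncate the Fourier series. That gives error $2^{-j}$ at degree about $j\sqrt n$. We instead iterate the map $F\mapsto\operatorname{clip}(2TF)$, which gives error $2^{-j}$ at depth about $\sqrt{jn}$ in the range of $j$ that we need. The remaining errors can be repaired in additional depth about $n/j$, and the negations can then be removed in additional depth about $\sqrt n$. Taking $j\approx n^{1/3}$ proves the theorem.

Several ingredients have precedents.

—The iteration is a discrete Allen–Cahn equation, a softened form of the threshold dynamics of Merriman, Bence, and Osher [1994]. Its energy inequality follows Esedoḡlu and Otto [2015] and Budd and van Gennip [2020]. Our square-root bound on its displacement parallels an estimate of Bronsard and Kohn [1991].

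—Tracking a dissipative system through its low frequencies is the idea of determining modes [Foias and Prodi 1967; Olson and Titi 2003]. We use it to bound circuit depth, by wiring the low frequencies into the circuit.

—The repair step works in the middle levels, as Lange et al. [2022] do. It uses the link between monotonicity and vertex covers [Fischer et al. 2002], and a peeling procedure of the kind used by Parnas and Ron [2007].

—The last step extends the theorem of Berkowitz [1982] from one level to several. Reductions of a similar kind occur in secret sharing [Liu and Vaikuntanathan 2018].

Sections 2 and 3 fix the models and collect the facts we use. Section 4 analyzes the iteration. Section 5 repairs the errors and removes the negations. Section 6 contains the main theorem, the lower bounds, and an application to graph properties. Section 7 gives the learning algorithm.

## 2. The Circuit and Learning Models

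Circuits have AND and OR gates of fan-in two. Their inputs are variables, negated variables, and constants. A circuit is *monotone* if it has no negated variable. We write $\operatorname{depth}(f)$ for the least depth of a circuit for $f$, and $\operatorname{mdepth}(f)$ for the least depth of a monotone one. A circuit of depth $\ell$ unfolds into a formula with at most $2^\ell$ leaves.

Complementing a function or some of its variables does not change its depth. Setting variables to constants increases neither depth nor monotone depth.

A function $h$ *approximates* $f$ within error $\epsilon$ under $D$ if $\Pr_D[h\ne f]\le\epsilon$. A PAC learning algorithm receives independent examples $(x,f(x))$ with $x$ drawn from $D$. With probability at least $1-\delta$, it must output such an approximation. It *learns by monotone formulas* if its output is a monotone formula.

## 3. Preliminaries

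Throughout, $n\ge2$, logarithms are to base two, and all hidden constants are absolute. The notation $\tilde O$ hides powers of $\log n$. We write $|x|$ for Hamming weight and $I[\cdot]$ for the indicator of a statement.

Fix a product distribution $D$. A variable with $\mu_i\in\{0,1\}$ can be replaced by a constant, so we assume $0<\mu_i<1$. Let $\sigma_i^2=\mu_i(1-\mu_i)$, and let $V$ be as in Section 1. Probabilities, inner products, and norms are taken under $D$, and $\|\cdot\|$ is the $L_2$ norm.

The functions $\phi_a(x)=\prod_{i:a_i=1}(\mu_i-x_i)/\sigma_i$, for $a\in\{0,1\}^n$, form an orthonormal basis. We write $\tilde F(a)=\langle F,\phi_a\rangle$.

**Fact 1** [Bshouty and Tamon 1996]. *If $F:\{0,1\}^n\to\{-1,1\}$ is monotone, then $\sum_a|a|\tilde F(a)^2\le2\sqrt V$.*

Indeed, their Lemmas 4.1 and 4.5 give $\sum_{a:a_i=1}\tilde F(a)^2=2\sigma_i|\tilde F(e_i)|$, where $e_i$ is the $i$th unit vector. Sum over $i$ and apply Cauchy–Schwarz and Parseval.

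**Fact 2.** *Let $N\ge2$.*

(a) *Every linear threshold function of $N$ bits, with arbitrary real weights, has depth $O(\log N)$.*

(b) *For each $k$, the function $I[|z|\ge k]$ of $N$ bits has a monotone circuit of depth $O(\log N)$, constructible in polynomial time.*

For (a), the weights can be replaced by integers of $O(N\log N)$ bits [Muroga 1971], and these can be added in logarithmic depth [Wegener 1987]. Part (b) is due to Ajtai, Komlós, and Szemerédi [1983].

**Fact 3** (Chernoff and Bernstein bounds). *Let $Z$ be a sum of independent indicator variables. If $k\ge6E[Z]$, then $\Pr[Z\ge k]\le2^{-k}$. Moreover, for $w>0$,*

$$\Pr\big[|Z-E[Z]|>w\big]\le2\exp\big(-w^2/(2\operatorname{Var}Z+w)\big).$$

We extend depth to real-valued functions $u$ on the cube by setting

$$\operatorname{depth}(u)=\max_{\theta\in\mathbb R}\operatorname{depth}\big(I[u\ge\theta]\big).$$

**LEMMA 3.1.**

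(a) *If $\psi$ is nondecreasing, then $\operatorname{depth}(\psi\circ u)\le\operatorname{depth}(u)$.*

(b) *A polynomial of degree at most $d$, where $d\ge1$, has depth $O(d\log n)$.*

(c) *Let $N\ge2$. Suppose that each of $u_1,v_1,\dots,u_N,v_N$ has depth at most $\ell$ and takes at most $N$ values. Then $\sum_iu_iv_i$ has depth at most $\ell+O(\log N)$.*

PROOF. For (a), every set $\{\psi\circ u\ge\theta\}$ has the form $\{u\ge\theta'\}$. For (b), apply Fact 2(a) to the at most $(n+1)^d$ monomials. For (c), note that $u_i$ is a linear combination of the indicators $I[u_i\ge\theta]$, with $\theta$ in its range, and likewise for $v_i$. The sum is therefore a linear combination of at most $N^3$ Boolean functions of depth at most $\ell+1$. Apply Fact 2(a) again. □

## 4. Spectral Lemmas

Let $0<\tau<1$. Given $x$, form $y$ by redrawing each coordinate from its marginal, independently with probability $\tau$. Let $T(x,y)$ be the transition probability, and let $TF(x)=\sum_yT(x,y)F(y)$. Then

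$$T\phi_a=(1-\tau)^{|a|}\phi_a ,$$

so $T$ is self-adjoint with eigenvalues in $[0,1]$. It also preserves monotonicity. To see this, start from two comparable points and use the same redrawn coordinates and the same new values for both.

Let $\operatorname{clip}(z)$ be the point of $[-1,1]$ nearest to $z$. For a monotone $f:\{0,1\}^n\to\{0,1\}$, define

$$F_0=2f-1,\qquad F_{r+1}=\operatorname{clip}(2TF_r).\tag{1}$$

Every $F_r$ is monotone and takes values in $[-1,1]$. The first lemma shows that the distance travelled in $j$ steps grows only as $\sqrt j$.

**LEMMA 4.1.** *For every $j\ge1$, we have $\|F_j-F_0\|_1\le10\,\tau\sqrt{Vj}$.*

PROOF. For $F$ with values in $[-1,1]$, define the energy

$$J(F)=\langle F,F-TF\rangle+\tfrac12\big(1-\|F\|^2\big)=\tfrac12+\tfrac12\|F\|^2-\langle F,TF\rangle .$$

The first expression shows that $J(F)\ge0$. Put $\gamma=2\tau\sqrt V$. By Fact 1,

$$J(F_0)=\sum_a\big(1-(1-\tau)^{|a|}\big)\tilde F_0(a)^2\le\gamma .$$

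Let $U_r=F_{r+1}-F_r$. We first show that each step lowers the energy by at least $\frac12\|U_r\|^2$.

For each $x$, the number $F_{r+1}(x)$ minimizes $\frac12z^2-2z\,TF_r(x)$ over $z\in[-1,1]$. At any other $z$ in this interval, the value exceeds the minimum by at least $\frac12(z-F_{r+1}(x))^2$. Taking $z=F_r(x)$ and averaging gives

$$\tfrac12\|F_{r+1}\|^2-2\langle F_{r+1},TF_r\rangle\le\tfrac12\|F_r\|^2-2\langle F_r,TF_r\rangle-\tfrac12\|U_r\|^2 .$$

Since $\langle U_r,TU_r\rangle\ge0$, we also have

$$2\langle F_{r+1},TF_r\rangle-\langle F_{r+1},TF_{r+1}\rangle\le\langle F_r,TF_r\rangle .$$

Adding the two inequalities gives $J(F_{r+1})\le J(F_r)-\frac12\|U_r\|^2$. Hence

$$J(F_r)\le\gamma\ \text{ for all }r,\qquad\sum_r\|U_r\|^2\le2\gamma .\tag{2}$$

Next we show that each $F_r$ is Boolean outside a small set. Let $Z_r=\{x:|F_r(x)|<1\}$, so that $Z_0$ is empty. Every eigenvalue $\lambda$ of $T$ satisfies $1-\lambda^2\le2(1-\lambda)$. Therefore

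$$1-\|TF_r\|^2\le1-\|F_r\|^2+2\langle F_r,F_r-TF_r\rangle=2J(F_r)\le2\gamma .$$

The function $1-(TF_r)^2$ is nonnegative, and it exceeds $3/4$ on $Z_{r+1}$. By Markov's inequality, $\Pr[Z_{r+1}]\le8\gamma/3$.

Outside $Z_r\cup Z_{r+1}$, the function $U_r$ takes only the values $0$ and $\pm2$, so $|U_r|=\frac12U_r^2$ there. On $Z_r\cup Z_{r+1}$ we use Cauchy–Schwarz. This gives

$$\|U_r\|_1\le\sqrt{16\gamma/3}\,\|U_r\|+\tfrac12\|U_r\|^2 .$$

Sum over $r<j$, and use (2) and Cauchy–Schwarz once more:

$$\|F_j-F_0\|_1\le\sqrt{16\gamma/3}\,\sqrt{2\gamma j}+\gamma\le5\gamma\sqrt j .\qquad\square$$

A shallow circuit cannot run (1) directly, because it cannot compute $F_0$. The next lemma starts the iteration from zero instead. After each step it corrects the low-degree part of the error by a fixed polynomial. The high-degree part of the error is damped by $T$.

**LEMMA 4.2.** *For every $j\ge1$, there is a real-valued function $H$ with*

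$$\|H-F_j\|\le2^{-j}\qquad\text{and}\qquad\operatorname{depth}(H)=O\big((1/\tau+j\tau V+j^2)\log n\big).$$

PROOF. Set

$$\xi=2^{-j-5},\qquad d=\lceil3/\tau\rceil,\qquad k=\lceil12\tau V\rceil+2j+10 .$$

We first replace $T$ by a local operator. Let $S=\{s\in\{0,1\}^n:|s|\le k\}$. For $s\in S$, let $w_s(x)$ be $T(x,x\oplus s)$ rounded down to a multiple of $\xi/|S|$. Define

$$T'G(x)=\sum_{s\in S}w_s(x)\,G(x\oplus s).$$

Let $q(x)$ be the probability that a step of $T$ from $x$ changes more than $k$ coordinates. When $x$ is drawn from $D$, the coordinates change independently, the $i$th with probability $2\tau\sigma_i^2$. By Fact 3, $\|q\|^2\le E[q]\le2^{-k}\le\xi^2$.

If $|G|\le1$, then $|T'G|\le1$ and $|TG-T'G|\le\xi+q$ pointwise. In particular,

$$\|TG-T'G\|\le2\xi .\tag{3}$$

Let $\Pi$ be the orthogonal projection onto polynomials of degree at most $d$. Put $H_0=0$. Given $H_r$, fix any polynomial $P_r$ of degree at most $d$ such that

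$$\|P_r-\Pi T(F_r-H_r)\|\le\xi .\tag{4}$$

Here the projection itself will do; the slack is used in Section 7. Let $P_r'$ be $P_r$ truncated to $[-2,2]$ and then rounded down to a multiple of $\xi$. Let $H_{r+1}$ be

$$\operatorname{clip}(2T'H_r+2P_r')$$

rounded down to a multiple of $\xi$. Since $1/\xi$ is an integer, $|H_{r+1}|\le1$.

We now bound the error. Because $|T'H_r|\le1$, truncating $P_r$ to $[-2,2]$ does not affect $\operatorname{clip}(2T'H_r+2P_r)$. So $H_{r+1}$ differs from this function by at most $3\xi$ at every point. Since clip is 1-Lipschitz, (3) and (4) give

$$\begin{aligned}\|H_{r+1}-F_{r+1}\|&\le3\xi+2\|T'H_r+P_r-TF_r\|\\&\le9\xi+2\|(T-\Pi T)(H_r-F_r)\|\\&\le9\xi+2(1-\tau)^d\|H_r-F_r\|\\&\le9\xi+\tfrac18\|H_r-F_r\| .\end{aligned}$$

We have $\|H_0-F_0\|=1$, so induction gives $\|H_r-F_r\|\le2^{-r}$ for all $r\le j$. Take $H=H_j$.

It remains to bound the depth. For fixed $s$, the logarithm of $T(x,x\oplus s)$ is an affine function of $x$. By Lemma 3.1(a) and (b), each $w_s$ has depth $O(\log n)$, and each $P_r'$ has depth $O(d\log n)$.

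The function $T'H_r+P_r'$ is a sum of $n^{O(k)}$ products of two factors, and each factor takes $n^{O(k)}$ values. Moreover, $H_{r+1}$ is a nondecreasing function of this sum. By Lemma 3.1(c) and (a),

$$\operatorname{depth}(H_{r+1})\le\max\{\operatorname{depth}(H_r),\,O(d\log n)\}+O(k\log n).$$

Each polynomial is evaluated directly on the input, so its depth enters through the maximum and is paid only once. Hence $\operatorname{depth}(H_j)=O((d+jk)\log n)$. □

**THEOREM 4.3.** *Let $f$ be monotone, let $D$ be a product distribution, let $\epsilon\in(0,1)$, and let $j\ge1$ be an integer. There are Boolean functions $g$ and $h$, with $g$ monotone, such that*

$$\Pr[f\ne g]\le\epsilon,\qquad\Pr[g\ne h]\le2^{-j},\qquad\operatorname{depth}(h)=O\Big(\Big(\frac{\sqrt{Vj}}{\epsilon}+j^2\Big)\log n\Big).$$

PROOF. Apply Lemmas 4.1 and 4.2 with $\tau=\epsilon/(10\sqrt{Vj})$. Choose $\theta$ uniformly from $(-1,1)$, and put $g=I[F_j\ge\theta]$ and $h=I[H\ge\theta]$. Then $g$ is monotone, and $h$ has the required depth.

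The average of $\Pr[f\ne g]$ over $\theta$ is $\frac12\|F_j-F_0\|_1\le\epsilon/2$. The average of $\Pr[g\ne h]$ is $\frac12\|F_j-H\|_1\le2^{-j}/2$. A nonnegative random variable exceeds twice its mean with probability less than $1/2$, so some $\theta$ satisfies both bounds. □

## 5. Restoring Monotonicity

For integers $\alpha$ and $t\ge1$, a nonempty set of the form

$$B=\{x:\alpha\le|x|\le\alpha+t\}$$

is a *band of height $t$*. A Boolean function is a *$B$-function* if it is monotone, equals $0$ when $|x|<\alpha$, and equals $1$ when $|x|>\alpha+t$.

By Fact 3, for each $\epsilon\in(0,1)$ there is a band of probability at least $1-\epsilon$ and height

$$t=O\Big(\sqrt{V\log(2/\epsilon)}+\log(2/\epsilon)\Big).\tag{5}$$

We first turn the function $h$ of Theorem 4.3 into a $B$-function. We then show that negations save little depth for $B$-functions.

### 5.1. Correction in Few Rounds

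**LEMMA 5.1.1.** *Let $B$ be a band of height $t$, and let $R\ge1$ be an integer. Put $\Delta=(n+1)^t$ and $\beta=(2\Delta)^{1/R}$. Suppose that $h$ is Boolean and $\Pr[h\ne g]\le\eta$ for some monotone $g$. Then there is a $B$-function $g'$ with*

$$\Pr[x\in B\text{ and }g'(x)\ne h(x)]\le2R\beta\eta,\qquad\operatorname{depth}(g')\le\operatorname{depth}(h)+O(Rt\log n).$$

PROOF. Let $\Gamma_0$ be the graph on $B$ that joins $x$ and $y$ whenever $x<y$, $h(x)=1$, and $h(y)=0$. Adjacent vertices differ in at most $t$ coordinates, so all degrees are at most $\Delta$. Since $g$ is monotone, every edge has an endpoint at which $h\ne g$.

Give the edge $\{x,y\}$ the weight $\min\{D(x),D(y)\}$. In a subgraph, define the *load* of a vertex $x$ as the total weight of its edges divided by $D(x)$. All loads in $\Gamma_0$ are at most $\Delta$.

For $r=1,\dots,R$, obtain $\Gamma_r$ from $\Gamma_{r-1}$ by deleting, simultaneously, all vertices whose load exceeds $\Delta\beta^{-r}$. Then all loads in $\Gamma_r$ are at most $\Delta\beta^{-r}$.

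Charge each edge of $\Gamma_{r-1}$ to an endpoint at which $h\ne g$. This shows that the total edge weight of $\Gamma_{r-1}$ is at most $\eta\Delta\beta^{-(r-1)}$. The sum over vertices of $D(x)$ times the load of $x$ is twice the total edge weight. So the vertices deleted in round $r$ have probability at most $2\beta\eta$.

The loads in $\Gamma_R$ are at most $1/2$. Any edge would give its less probable endpoint a load of at least $1$, so $\Gamma_R$ has no edges.

Define $g'(y)=1$ if $|y|>\alpha+t$, or if some vertex $x$ of $\Gamma_R$ has $x\le y$ and $h(x)=1$. Otherwise let $g'(y)=0$. This is a $B$-function. Since $\Gamma_R$ has no edges, $g'$ agrees with $h$ on every vertex of $\Gamma_R$. The error bound follows.

For the depth, let $A_r(x)$ indicate that $x$ is a vertex of $\Gamma_r$. The function $A_0$ has depth $O(\log n)$. The load of a vertex $x$ of $\Gamma_{r-1}$ is a sum of at most $2\Delta$ terms, two for each $s$ with $1\le|s|\le t$. The term for an edge from $x$ up to $x\oplus s$ is

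$$\min\Big\{1,\prod_{i:s_i=1}\frac{\mu_i}{1-\mu_i}\Big\}\cdot I[x\le x\oplus s]\ h(x)\,\big(1-h(x\oplus s)\big)\,A_{r-1}(x\oplus s),$$

and the term for a downward edge is analogous. The leading coefficient does not depend on $x$, so the deletion test is a linear threshold function of at most $2\Delta$ bits. By Fact 2(a),

$$\operatorname{depth}(A_r)\le\max\{\operatorname{depth}(A_{r-1}),\operatorname{depth}(h)\}+O(t\log n).$$

Finally,

$$g'(y)=I[|y|>\alpha+t]\ \vee\bigvee_{|s|\le t}\big(I[s\le y]\wedge A_R(y\oplus s)\wedge h(y\oplus s)\big),$$

which adds $O(t\log n)$ to the depth. □

### 5.2. Removing Negations

**LEMMA 5.2.1.** *If $B$ has height $t$ and $g$ is a $B$-function, then*

$$\operatorname{mdepth}(g)\le\operatorname{depth}(g)+O(t\log n).$$

PROOF. Consider pairs $a,b\in\{0,\dots,n\}$ with $a\ge\alpha$ and $b\le\alpha+t$. For each pair we build a monotone circuit $C_{a,b}$ with two properties:

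(i) it accepts every $x$ with $|x|=a$ and $g(x)=1$;

(ii) it rejects every $y$ with $|y|=b$ and $g(y)=0$.

All the threshold functions below are implemented by Fact 2(b).

If $a>b$, take $C_{a,b}(x)=I[|x|\ge a]$.

If $a=b$, we follow Berkowitz [1982]. In a circuit for $g$, replace each negated variable $\neg x_i$ by $I[\sum_{l\ne i}x_l\ge a]$. The two agree on all inputs of weight $a$.

If $a<b$, let $x\vee e_i$ denote $x$ with its $i$th bit set to $1$, and define recursively

$$C_{a,b}(x)=I\Big[\sum_{i=1}^nC_{a+1,b}(x\vee e_i)\ge n-a\Big].$$

This is a monotone circuit. For (i), each of the $n-a$ zero coordinates of $x$ gives a point of weight $a+1$ at which $g=1$. So the sum is at least $n-a$. For (ii), each of the $b$ nonzero coordinates of $y$ gives $y$ itself, which $C_{a+1,b}$ rejects. So the sum is at most $n-b<n-a$.

The recursion has $b-a\le t$ levels, each of depth $O(\log n)$. Every point with $g=1$ has weight at least $\alpha$, and every point with $g=0$ has weight at most $\alpha+t$. By (i) and (ii),

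$$g=\bigvee_a\bigwedge_bC_{a,b}.\qquad\square$$

**COROLLARY 5.2.2.** *Under any product distribution, a monotone function $f$ is approximated within error $\epsilon$ by a monotone circuit of depth*

$$\operatorname{depth}(f)+O\Big(\big(\sqrt{V\log(2/\epsilon)}+\log(2/\epsilon)\big)\log n\Big).$$

PROOF. Take the band from (5). Change $f$ to $0$ below it and to $1$ above it, and apply Lemma 5.2.1. □

## 6. Monotone Circuit Approximations

**THEOREM 6.1. (MAIN THEOREM).** *Let $f$ be a monotone Boolean function of $n\ge2$ variables, let $D$ be a product distribution, and let $\epsilon\in(0,1)$. Then $f$ is approximated under $D$ within error $\epsilon$ by a monotone circuit of depth*

$$O\big((V/\epsilon)^{2/3}\log^3n\big),$$

*and hence by a monotone formula of size $2^{O((V/\epsilon)^{2/3}\log^3n)}$.*

PROOF. Suppose first that $\epsilon^2V<1$. Let $x^*$ be a most probable point. The expected Hamming distance of a random point from $x^*$ is $\sum_i\min\{\mu_i,1-\mu_i\}\le2V$. By Fact 3, the ball of radius $k=\lceil12V+\log(1/\epsilon)\rceil$ around $x^*$ has probability at least $1-\epsilon$.

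Form the monotone DNF with one term $I[x\ge z]$ for each point $z$ of the ball with $f(z)=1$. It agrees with $f$ on the ball and has depth $O(k\log n)$. Since $1\le V<\epsilon^{-2}$, we have $k=O((V/\epsilon)^{2/3})$, as required.

Now suppose that $\epsilon^2V\ge1$. Then $\log(2/\epsilon)$ is both $O(V)$ and $O(\log n)$. By (5), there is a band $B$ of probability at least $1-\epsilon/4$ and height $t=O(\sqrt{V\log n})$. With $\Delta=(n+1)^t$ and a large absolute constant $C$, put

$$j=\big\lceil C(\epsilon^2V)^{1/3}\log n\big\rceil,\qquad R=\Big\lceil\frac{2\log(2\Delta)}j\Big\rceil .$$

Theorem 4.3, applied with error $\epsilon/4$, supplies $g$ and $h$. Apply Lemma 5.1.1 with $\eta=2^{-j}$ to obtain a $B$-function $g'$. Our choice of $R$ gives $\beta\le2^{j/2}$, so

$$\Pr[f\ne g']\le\frac\epsilon4+2^{-j}+\frac\epsilon4+2R\,2^{-j/2}.$$

We have $R\le n^{O(1)}$ independently of $C$, and also $1/\epsilon\le\sqrt n$ and $j\ge C\log n$. So the right-hand side is at most $\epsilon$ when $C$ is large enough.

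By Lemma 5.2.1 and the depth bounds for $h$ and $g'$,

$$\operatorname{mdepth}(g')=O\Big(\frac{\sqrt{Vj}}\epsilon\log n+j^2\log n+Rt\log n\Big).$$

The three terms satisfy

$$\begin{aligned}\frac{\sqrt{Vj}}\epsilon\log n&=O\big((V/\epsilon)^{2/3}\log^{3/2}n\big),\\ j^2\log n&=O\big((\epsilon^2V)^{2/3}\log^3n\big),\\ Rt\log n&=O\Big(t\log n+\frac{t^2\log^2n}j\Big)=O\big((V/\epsilon)^{2/3}\log^2n\big).\end{aligned}$$

Each is $O((V/\epsilon)^{2/3}\log^3n)$. □

### 6.1. Lower Bounds

Theorem 6.1 gives depth $o(n)$ for $\epsilon\ge(\log^5n)/\sqrt n$. The next result shows that linear depth is needed when $\epsilon=O(1/\sqrt n)$. It is a circuit version of known learning lower bounds [Bshouty and Tamon 1996; Blais et al. 2015], and it uses the random DNFs of Talagrand [1996]. We include a short proof.

**THEOREM 6.1.1.** *There is a constant $c>0$ such that the following holds for all large $n$ and all $0<\epsilon\le c$. Some monotone function requires depth $\Omega(\min\{n,\sqrt n/\epsilon\})$ to approximate within error $\epsilon$ under the uniform distribution, even with negations.*

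PROOF. Let $m=\lfloor n/2\rfloor$. For an integer $1\le b\le\sqrt n$, the set $Y=\{x:m\le|x|<m+b\}$ has probability at least $c_1b/\sqrt n$, where $c_1>0$ is absolute. Take $c=c_1/128$, $b=\lceil64\epsilon\sqrt n/c_1\rceil$, and $k=\lfloor n/(16b)\rfloor$.

Let $p=\binom mk/\binom nk\le2^{-k}$. A random conjunction of $k$ distinct variables accepts a given $x\in Y$ with probability between $p$ and $p\,(1+b/(m-k))^k\le2p$.

Choose $M=\lfloor1/(4p)\rfloor$ such terms independently. Each $x\in Y$ satisfies exactly one of them with probability at least $Mp(1-2Mp)\ge1/16$. Fix terms for which this happens on at least $1/16$ of $Y$. Let $u_i$ be the fraction of $Y$ that satisfies only the $i$th term. Then $\sum_iu_i\ge1/16$, and by the symmetry of $Y$, each $u_i\le2p$.

Let $f$ be the OR of a uniformly random subset of the terms, and fix any Boolean $h$. Consider the fraction of $Y$ on which exactly one term is satisfied and $h\ne f$. It is a sum of independent variables with ranges in $[0,u_i]$, and its mean is at least $1/32$. Since $\sum_iu_i^2\le2p$, Hoeffding's inequality shows that it is at most $1/64$ with probability $\exp(-\Omega(2^k))$. By the choice of $b$, this also bounds the probability that $h$ approximates $f$ within $\epsilon$.

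At most $(4n+4)^{2^\ell}$ functions have depth at most $\ell$. So some $f$ requires depth $k-\log\log n-O(1)$, which is the stated bound. □

For exact computation, monotone depth lower bounds far exceed those known for general circuits. For approximation, going substantially beyond Theorem 6.1.1 would require a new lower bound for general circuits.

We use the following result [Lange et al. 2022, Theorem 6]. Given uniform random examples of a monotone $f$, one can find, in time $n^{O(\sqrt n/\epsilon)}$ and with probability at least $1-2^{-n}$, a circuit that computes a monotone function within error $\epsilon$ of $f$. This circuit may contain negations.

**THEOREM 6.1.2.** *If P is contained in nonuniform NC¹, then every monotone function is approximated under the uniform distribution, within error $\epsilon$, by a monotone circuit of depth $O(\sqrt n\,(\log n)/\epsilon)$.*

PROOF. Apply the hypothesis to the circuit value problem. It follows that every function with circuits of size $s\ge n$ has depth $O(\log s)$. By the result just quoted, $f$ is within $\epsilon/2$ of a monotone function of depth $O(\sqrt n\,(\log n)/\epsilon)$. Apply Corollary 5.2.2 to that function with error $\epsilon/2$. □

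### 6.2. Monotone Graph Properties

Bshouty and Tamon applied their circuits to properties of sparse random graphs. Since Theorem 6.1 is governed by $V$, it has a similar application.

**COROLLARY 6.2.1.** *Let $N\ge3$, $N^{-2}\le p<1$, and $\epsilon\in(0,1)$. Every increasing property of $N$-vertex graphs is approximated on $G(N,p)$, within error $\epsilon$, by a monotone circuit of depth $O((N^2p/\epsilon)^{2/3}\log^3N)$.*

PROOF. Here $n=\binom N2$ and $V\le N^2p$. □

For polylogarithmic average degree and constant error, the depth is $\tilde O(N^{2/3})$, which is sublinear in the number of vertices. This applies, for example, to non-3-colorability at every such $p$, including values inside its critical window.

## 7. Learning by Monotone Formulas

Under the uniform distribution, the construction can be carried out from random examples.

**THEOREM 7.1.** *Let $1/\sqrt n\le\epsilon<1$ and $0<\delta<1$. Under the uniform distribution, monotone functions are PAC learnable by monotone formulas, with error $\epsilon$ and confidence $1-\delta$, in time*

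$$2^{O((n/\epsilon)^{2/3}\log^3n)}\log^2(2/\delta).$$

PROOF. Write $L=(n/\epsilon)^{2/3}\log^3n$. First run the algorithm of Lange et al. with error $\epsilon/4$. Since $\sqrt n/\epsilon\le(n/\epsilon)^{2/3}$, this takes time $2^{O(L)}$. With probability at least $3/4$, it returns a circuit for a monotone function $f'$ within $\epsilon/4$ of the target.

We now carry out the second case of the proof of Theorem 6.1 for $f'$, with error $\epsilon/4$. That case remains valid, with adjusted constants, when the squared error times $V$ is bounded below by any positive constant. We round $\tau$ down to a power of two, which also affects only the constants. With $d,j,k,\xi$ as in Lemma 4.2, we have $(d+jk)\log n=O(L)$.

Only two choices in the construction are not explicit: the polynomials $P_r$ and the threshold $\theta$.

To find the polynomials, run iteration (1) for $f'$, omitting the transitions of $T$ that change more than $k$ coordinates. Under the uniform distribution, the omitted transitions have probability at most $2^{-k}$ from every point. So if the largest error at one step is $e$, it is at most $2(e+2^{-k})$ at the next. For $r\le j$, the resulting functions $\bar F_r$ therefore satisfy

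$$|\bar F_r-F_r|\le2^{j+1-k}\le\xi/16$$

everywhere. Each value of $\bar F_r$ can be computed from $n^{O(jk)}$ values of $f'$.

Suppose that $P_0,\dots,P_{r-1}$ have been found, so that $H_r$ can be evaluated. The Fourier coefficients of $\Pi T(\bar F_r-H_r)$ are

$$(1-\tau)^{|a|}\,E\big[(\bar F_r-H_r)\phi_a\big],\qquad|a|\le d .$$

Estimate each within $\xi/(2(n+1)^d)$ by sampling. This gives a polynomial satisfying (4). By Hoeffding's inequality, $2^{O(L)}$ sample points suffice for all the estimates, in all rounds, to succeed with probability at least $0.99$.

For $\theta$, try every possibility. The function $H_j$ takes $O(2^j)$ values, so there are $O(2^j)$ distinct candidates for $h$. Apply Lemmas 5.1.1 and 5.2.1 to each. In Lemma 5.1.1 we may round $\beta$ up to a power of two, at the cost of a factor of two in its error bound, which the choice of $C$ absorbs.

Every linear threshold function used now has known rational weights, with bit length polynomial in the bound used for its fan-in. Its circuit can therefore be built by iterated addition. In time $2^{O(L)}$ we obtain a list of monotone formulas. With probability at least $2/3$, one of them is within $\epsilon/2$ of the target.

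Repeat the whole procedure $O(\log(2/\delta))$ times. Use fresh examples to estimate the error of every listed formula within $\epsilon/4$, with total failure probability at most $\delta/2$. Output the formula with the smallest estimate. □

## References

AJTAI, M., KOMLÓS, J., AND SZEMERÉDI, E. 1983. Sorting in $c\log n$ parallel steps. *Combinatorica 3*.

BERKOWITZ, S. J. 1982. On some relationships between monotone and non-monotone circuit complexity. Technical report, University of Toronto.

BLAIS, E., CANONNE, C. L., OLIVEIRA, I. C., SERVEDIO, R. A., AND TAN, L.-Y. 2015. Learning circuits with few negations. In *Proceedings of APPROX/RANDOM*. arXiv:1410.8420.

BLAIS, E., HÅSTAD, J., SERVEDIO, R. A., AND TAN, L.-Y. 2014. On DNF approximators for monotone Boolean functions. In *Proceedings of ICALP*.

BRONSARD, L., AND KOHN, R. V. 1991. Motion by mean curvature as the singular limit of Ginzburg–Landau dynamics. *J. Differential Equations 90*.

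BSHOUTY, N. H., AND TAMON, C. 1996. On the Fourier spectrum of monotone functions. *J. ACM 43*, 4, 747–770.

BUDD, J., AND VAN GENNIP, Y. 2020. Graph Merriman–Bence–Osher as a semidiscrete implicit Euler scheme for graph Allen–Cahn flow. *SIAM J. Math. Anal. 52*.

ESEDOḠLU, S., AND OTTO, F. 2015. Threshold dynamics for networks with arbitrary surface tensions. *Comm. Pure Appl. Math. 68*.

FISCHER, E., LEHMAN, E., NEWMAN, I., RASKHODNIKOVA, S., RUBINFELD, R., AND SAMORODNITSKY, A. 2002. Monotonicity testing over general poset domains. In *Proceedings of STOC*.

FOIAS, C., AND PRODI, G. 1967. Sur le comportement global des solutions non stationnaires des équations de Navier–Stokes en dimension 2. *Rend. Sem. Mat. Univ. Padova 39*.

LANGE, J., RUBINFELD, R., AND VASILYAN, A. 2022. Properly learning monotone functions via local correction. In *Proceedings of FOCS*. arXiv:2204.11894.

LANGE, J., AND VASILYAN, A. 2023. Agnostic proper learning of monotone functions: Beyond the black-box correction barrier. In *Proceedings of FOCS*. arXiv:2304.02700.

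LIU, T., AND VAIKUNTANATHAN, V. 2018. Breaking the circuit-size barrier in secret sharing. In *Proceedings of STOC*.

MERRIMAN, B., BENCE, J. K., AND OSHER, S. J. 1994. Motion of multiple junctions: A level set approach. *J. Comput. Phys. 112*.

MUROGA, S. 1971. *Threshold Logic and Its Applications*. Wiley.

OLSON, E., AND TITI, E. S. 2003. Determining modes for continuous data assimilation in 2D turbulence. *J. Statist. Phys. 113*.

PARNAS, M., AND RON, D. 2007. Approximating the minimum vertex cover in sublinear time and a connection to distributed algorithms. *Theoret. Comput. Sci. 381*.

RAZ, R., AND WIGDERSON, A. 1992. Monotone circuits for matching require linear depth. *J. ACM 39*.

TALAGRAND, M. 1996. How much are increasing sets positively correlated? *Combinatorica 16*.

WEGENER, I. 1987. *The Complexity of Boolean Functions*. Wiley-Teubner.
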